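# On Insensitive Sojourn Time Bounds for Peer-to-Peer Queuing Systems with Processor Sharing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a peer-to-peer (P2P) queuing system, servers come and go just as jobs do. For exponential job sizes, Li, Chen, Lee and Li proposed a lower and an upper bound on the average queue length $E[n_c]$. We ask whether these bounds hold for every job size distribution of finite mean under processor sharing, with Poisson arrivals of jobs and servers and load $\rho<1$. The first part of the paper shows that the lower bound does, for any server lifetime distribution of finite mean. In fact, every integer moment of the queue length and of the sojourn time is at least its value in the static system. The second part assumes exponential lifetimes and shows that the upper bound does not. Let $\kappa$ be the mean lifetime divided by the mean job size. The supremum of $(1-\rho)E[n_c]$ over all loads and size distributions is exactly $1+2\kappa$, against $1+\kappa$ for exponential sizes. We also give an explicit bound at each load, and the heavy-load limit for each size distribution.

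## I. Introduction

A static server under processor sharing (PS) is *insensitive*. With Poisson arrivals and load $\rho<1$, its queue length is geometric with mean $\rho/(1-\rho)$, whatever the job size distribution [4]. Such a system can be dimensioned from averages alone.

In a P2P system, the capacity is supplied by peers that arrive and leave at random [2]. For the $M/M/(M/M)$ model, Li, Chen, Lee and Li [1] conjectured

$$\frac{\rho}{1-\rho}<E[n_c]<(1+\kappa)\frac{\rho}{1-\rho},\qquad \kappa=\frac{\mu_c}{\mu_s}. \tag{1}$$

They also showed that $\rho<1$ still gives stability when job sizes are general. With exponential sizes, PS has the same queue length as first-come-first-served, so (1) is in particular a statement about PS. It involves only averages. This suggests a question that joins the two halves of [1]: *are the bounds (1) insensitive?*

Define the **churn coefficient** $C$ by

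$$E[n_c]=(1+C\kappa)\frac{\rho}{1-\rho},$$

so that (1) reads $0<C<1$. We prove the following for PS and all job sizes of finite mean.

1. $C\ge0$ in every stable $M/G/(M/G)$ system. The comparison with the static system extends to all integer moments.
2. In $M/G/(M/M)$ systems, $C\le 1+\rho+3\rho(1-\rho)$. Constant job sizes are asymptotically the worst, both under heavy load and under fast server dynamics.
3. In $M/G/(M/M)$ systems, $C\to 2E[B]^2/E[B^2]$ as $\rho\to1$, where $B$ is the job size. So the upper bound in (1) fails near saturation whenever $B$ has coefficient of variation below one.

Section II reviews related work, and Section III gives the model. Section IV proves the lower bounds, and Section V the upper bounds and their sharpness. Section VI evaluates the bounds, and Section VII concludes.

## II. Related Work

The P2P queuing model was proposed in [2]. The bounds (1) were derived in [1] from a conjectured negative correlation between jobs and servers. Zhang et al. [3] studied them further and identified them as two limits of the exponential model. For exponential queues with finite-state modulation, see [5] and its references.

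Our lower bound is related to Ross's first conjecture, proved by Rolski [6], that fluctuating arrival rates increase the mean workload. Shmalo [7] recently disproved the second conjecture, on the speed of the fluctuations. Under PS with general sizes, however, the workload does not determine the sojourn time.

The closest work on PS is by Delcoigne, Proutière and Régnié [8] and by Bonald, Borst and Proutière [9]. They compare a queue of varying capacity with its insensitive limits under very fast and very slow variation. To our knowledge, the comparisons proved in this line of work need a restriction on job sizes, such as a concave distribution function. We restrict the dependence of the capacity process instead. The slow limit gives no finite upper bound in a P2P system, because the number of servers sometimes falls below the demand. Sharing disciplines with varying capacity and exponential sizes are analyzed in [10], [11].

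Our mean value equation (9) is a varying-capacity form of the equation of Kleinrock, Muntz and Rodemich [12] for batch arrivals. The factor $2E[B]^2/E[B^2]$ is familiar at constant capacity, from the heavy-traffic theory of PS [14] and from the work of Brandt and Brandt [13], who also treat constant sizes exactly. The new difficulty here is that the time a job spends in the system is not proportional to the capacity delivered during that time.

## III. Queuing Model for Peer-to-Peer Systems with Sharing

We extend the notation of [1] as in Table I.

**Table I. Key notation**

| Notation | Definition |
|---|---|
| $\lambda_c,\ \lambda_s$ | arrival rates of jobs and of servers |
| $1/\mu_c,\ 1/\mu_s$ | mean job size and mean server lifetime |
| $\rho_c,\ \rho_s,\ \rho$ | $\lambda_c/\mu_c,\ \ \lambda_s/\mu_s,\ \ \rho_c/\rho_s$ |
| $\kappa,\ \eta,\ \alpha$ | $\mu_c/\mu_s,\ \ \kappa\rho_s,\ \ \lambda_c/\lambda_s=\rho\kappa$ |
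| $B,\ F,\ \bar F$ | job size, its law, and $\bar F(y)=P(B>y)$ |
| $F_e$ | the probability law $\mu_c\bar F(y)\,dy$ |
| $n_c(t),\ n_s(t)$ | numbers of jobs and of servers |
| $X(t)$ | total remaining work |
| $z(t)$ | sizes and remaining sizes of the jobs present |

We make three assumptions.

1. Jobs arrive as a Poisson process with i.i.d. positive sizes of finite mean, independently of the servers.
2. The capacity $n_s(t)$ is stationary and ergodic, with finite mean $\rho_s>\rho_c>0$.
3. Each job present is served at rate $n_s(t)/n_c(t)$.

In an $M/G/(M/G)$ system, unit-speed servers arrive as a Poisson process and have i.i.d. lifetimes. In an $M/G/(M/M)$ system the lifetimes are exponential. The *static system* has $n_s\equiv\rho_s$.

By Loynes' construction [15], the stationary workload vanishes at arbitrarily early and arbitrarily late times. This defines the stationary queue, which is the limit of queues started empty in the remote past. Quantities without a time argument are stationary.

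**Lemma 1 (Monotonicity).** *Removing jobs, reducing job sizes, or raising the capacity does not increase the remaining size of any job at any time.*

*Proof.* While this order holds, the modified queue has no more jobs than the original, so it serves each of its jobs at least as fast. The order therefore persists between arrival and departure epochs, and these epochs preserve it. ∎

Insert an additional job of size $x$, the *probe*, at time $0$. Let $T_x$ be its sojourn time. This is also the time that any larger probe needs to receive $x$ units of service. Put

$$T(x)=E[T_x],\qquad V(x)=E\int_0^{T_x}n_s(t)\,dt,$$

with $T(x)=V(x)=0$ for $x\le0$. Both functions are nondecreasing and left-continuous.

We use the Mecke formula [16]: for a Poisson process $\Pi$ with intensity measure $\nu$ and any $f\ge0$,

$$E\sum_{p\in\Pi}f(p,\Pi)=\int E f(p,\Pi\cup\{p\})\,\nu(dp).$$

Applied to the jobs, it shows that $T_x$ has the law of the sojourn time of a typical job of size $x$, and that

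$$E[n_c]=\lambda_cE[T(B)],\qquad E[n_sn_c]=\lambda_cE[V(B)]. \tag{2}$$

Likewise, if $q(y)$ counts the jobs of size above $y$ that have received less than $y$, then

$$E[q(y)]=\lambda_c\bar F(y)T(y),\qquad E[n_sq(y)]=\lambda_c\bar F(y)V(y). \tag{3}$$

## IV. Lower Bounds for All Moments

In this section the capacity may be any nonnegative right-continuous process that satisfies Assumption 2.

**Definition 2 (Positive dependence).** The capacity is *positively dependent* if

$$E[n_s(t)\varphi]\le\rho_sE[\varphi]$$

for every $t$ and every nonnegative nonincreasing measurable functional $\varphi$ of its path.

Every $M/G/(M/G)$ system has this property. By the Mecke formula for the servers, $E[n_s(t)\varphi]$ is $\rho_s$ times the mean of $\varphi$ after one server alive at time $t$ is added, and this addition cannot increase $\varphi$. Stationary birth–death chains have it too, since their past and future given $n_s(t)=k$ increase stochastically in $k$.

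**Theorem 3 (Lower bound).** *Suppose that the capacity is positively dependent. Let $n_c^0$ and $T_x^0$ refer to the static system with the same job input. For every $x>0$ and every integer $m\ge1$,*

$$E[n_c^m]\ge E[(n_c^0)^m],\qquad E[T_x^m]\ge E[(T_x^0)^m].$$

*In particular, $E[n_c]\ge\rho/(1-\rho)$ and $T(x)\ge x/(\rho_s-\rho_c)$.*

Thus no job size benefits on average from server dynamics. To prove this, we find a family of monotone quantities that satisfies a closed linear system with nonnegative coefficients.

*Proof.* Let $\xi(t)$ be the remaining size of a probe of size $x$. Let $n_t(r)$ count the other jobs whose remaining size exceeds $r$. For $\theta=(x,j,r_0,\dots,r_k)$, with integers $j,k\ge0$ and reals $r_i\ge0$, define

$$\varphi_\theta(t)=t^j\,\mathbf 1\{\xi(t)>r_0\}\prod_{i=1}^k n_t(r_i),$$

$$J(\theta)=E\int_0^\infty\varphi_\theta(t)\,dt,\qquad J^*(\theta)=E\int_0^\infty n_s(t)\varphi_\theta(t)\,dt.$$

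Infinite values are allowed. By Lemma 1, $\varphi_\theta(t)$ is nonincreasing in the capacity, so

$$J^*\le\rho_sJ. \tag{4}$$

Call a quantity a *mixture* if it equals $\int J\,d\nu$ for a nonnegative measure $\nu$ that does not depend on the capacity process. The moment $E[T_x^m]=mJ(x,m-1,0)$ is a mixture. The Mecke formula and stationarity give

$$E\prod_{i=0}^k n_0(r_i)=\lambda_c\int F(dx)\,E\int_0^\infty \mathbf 1\{\xi(t)>r_0\}\prod_{i=1}^k\big(n_t(r_i)+\mathbf 1\{\xi(t)>r_i\}\big)\,dt. \tag{5}$$

Expanding the product shows that (5) is a mixture. In particular, $E[n_c^m]$ is one.

Now consider

$$\Phi(t)=t^j\int_0^\infty\mathbf 1\{\xi(t)>r_0+y\}\,(1+n_t(y))\prod_{i=1}^kn_t(r_i+y)\,dy. \tag{6}$$

While the probe is present, all remaining sizes fall at rate $n_s(t)/(1+n_t(0))$. This amounts to raising the lower limit of the integral at that rate. Hence service decreases $\Phi$ at rate exactly $n_s(t)\varphi_\theta(t)$. Also, $\Phi$ vanishes after the almost surely finite time $T_x$. So $J^*(\theta)$ is the sum of three nonnegative terms.

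1. The initial value $E[\Phi(0)]$. By (5), this is a nonnegative constant plus a mixture.
2. The growth of the factor $t^j$, namely $E\int(j/t)\Phi(t)\,dt$. This is a mixture.
3. The jumps at job arrivals. These occur at rate $\lambda_c$ and replace each $n_t(r)$ by $n_t(r)+\mathbf 1\{B>r\}$. After we expand (6) and cancel the old value, all coefficients are nonnegative. This term is again a mixture.

Therefore

$$J^*=c+AJ, \tag{7}$$

where the function $c\ge0$ and the nonnegative kernel $A$ depend only on $\lambda_c$ and $F$. Iterating (4) and (7) gives

$$J\ge\sum_{i\ge0}\rho_s^{-i-1}A^ic. \tag{8}$$

Write $J_s$ for $J$ at constant capacity $s>\rho_c$. Then (7) reads $sJ_s=c+AJ_s$. Fix $s\in(\rho_c,\rho_s)$. By Lemma 1, $A^MJ_{\rho_s}\le A^MJ_s\le s^MJ_s$. Together with (8), this gives

$$J_{\rho_s}=\sum_{i<M}\rho_s^{-i-1}A^ic+\rho_s^{-M}A^MJ_{\rho_s}\le J+(s/\rho_s)^MJ_s.$$

Integrate against $\nu$ and let $M\to\infty$. This proves the comparison for every mixture that is finite at constant capacity $s$.

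At that capacity $n_c$ is geometric, so its moments are finite. No job receives more than $x$ during the probe's stay. Hence $T_x>t$ implies

$$st\le x(1+n_0(0))+\sum_{\text{arrivals }i\text{ in }(0,t]}\min(B_i,x).$$

The probability of this event decays exponentially in $t$, so the moments of $T_x$ are finite too. The last claim of the theorem uses the classical value $E[T_x^0]=x/(\rho_s-\rho_c)$ [4]. ∎

Some assumption on the capacity is needed. Take a periodic capacity with uniform phase, such that delivering $u$ units from phase zero takes time $\tau(u)=u+\sin(2\pi u)/(4\pi)$. Its mean is $1$. Let $B\equiv x=3/4$. As $\lambda_c\to0$, dominated convergence gives

$$T(x)\to\int_0^1(\tau(u+x)-\tau(u))\,\tau'(u)\,du=x+\frac{\sin 2\pi x}{16\pi}<x.$$

This system is faster than the static one at small loads.

For later use, we write out (7) at $\theta=(x,0,0)$:

$$V(x)=x+\lambda_c\int_0^x\big(E[T(B-y)]+\bar F(y)T(x-y)\big)\,dy. \tag{9}$$

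## V. Study of the Worst-Case Queue Length

From now on the system is $M/G/(M/M)$. By Little's law, the mean sojourn time is $(1+C\kappa)/(\mu_c(\rho_s-\rho_c))$, so each statement about $C$ is also one about sojourn time.

**Theorem 4 (Upper bound and worst case).** *For every job size distribution of finite mean,*

$$C\le1+\rho+\rho(1-\rho)\min(3,\eta). \tag{10}$$

*For constant job sizes,*

$$C\ge1+\rho-(1-\rho)(1+2\rho)\,\eta. \tag{11}$$

*Consequently, for all fixed $\lambda_s,\mu_s,\mu_c$,*

$$\sup\,(1-\rho)E[n_c]=1+\frac{2\mu_c}{\mu_s}, \tag{12}$$

*where the supremum is over all loads $\rho<1$ and all size distributions with mean $1/\mu_c$.*

The right side of (10) is at most $7/3$. In particular, the mean sojourn time is finite even when job sizes have infinite variance.

The bounds (10) and (11) meet as $\rho\to1$ with $\eta$ fixed. They also meet as $\eta\to0$, for example when the server dynamics is sped up at fixed $\rho_s$. In that limit the worst coefficient at load $\rho$ is exactly $1+\rho$. So the upper bound in (1) can fail at every load.

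**Theorem 5 (Heavy load).** *Fix $\lambda_s,\mu_s$ and a size distribution of finite mean. As $\lambda_c\uparrow\mu_c\rho_s$,*

$$C\to\frac{2E[B]^2}{E[B^2]},$$

*where the limit is $0$ if $E[B^2]=\infty$.*

Under heavy load, then, more variable job sizes reduce the cost of server dynamics. With infinite variance, that cost vanishes to first order.

### A. A formula for the churn coefficient

Let $I=\{y>0:P(B\ge y)>0\}$, so that $B\in I$ almost surely. On $I$ define

$$d(x)=\mu_s\big(\rho_sT(x)-V(x)\big),\qquad e(x)=T(x)-\frac{x}{\rho_s-\rho_c}.$$

Both are nonnegative, by (4) and Theorem 3. The following estimates are proved in Section V-C.

**Lemma 6.** *The function $T$ is finite on $I$, and $e\in L^1(F_e)$. Moreover:*

*(a) $d\le1+\rho\eta$ on $I$;*

*(b) $1-(1-\rho)\eta\le\int d(y)\,F_e(dy)\le1$;*

*(c) $E[d(B)]\le1+3\rho$;*

*(d) $E[d(B)]\ge1-\eta$ if $B$ is constant.*

Define

$$k(x,y)=\bar F(y)-\bar F(x+y)+\bar F(x-y)\mathbf 1\{y<x\},\qquad Kg(x)=\mu_c\int_0^\infty k(x,y)g(y)\,dy.$$

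Then (9) reads $V(x)=x+\rho_cKT(x)$. We need three properties of $K$.

1. $K$ fixes the function $g(x)=x$. This follows from the form (9), because $E(B-y)^++\int_0^y\bar F=1/\mu_c$.
2. $\int\bar F(x)k(x,y)\,dx=\bar F(y)/\mu_c$, because the last two terms of $k$ cancel on integration. So $K$ is a contraction of $L^1(F_e)$ that preserves integrals. Its adjoint
$$K^*f(y)=\frac{\mu_c}{\bar F(y)}\int\bar F(x)k(x,y)f(x)\,dx$$
is a Markov operator on $\{y>0:\bar F(y)>0\}$.
3. $E[Kg(B)]=\int gh\,dF_e$, where $h(y)=E[k(B,y)]/\bar F(y)$ lies in $[0,2]$. Direct evaluation gives $h\equiv2$ for constant sizes and $h\equiv1$ for exponential sizes.

By the first property, (9) becomes

$$e=d/\lambda_s+\rho Ke. \tag{13}$$

By the second, $e=\lambda_s^{-1}\sum_{i\ge0}\rho^iK^id$ in $L^1(F_e)$. By (2), $\lambda_cE[e(B)]=C\alpha/(1-\rho)$. Averaging (13) over $B$ and using the third property, we obtain

$$C=(1-\rho)E[d(B)]+\rho\int d(y)h_\rho(y)\,F_e(dy),\qquad h_\rho=(1-\rho)\sum_{i\ge0}\rho^i(K^*)^ih. \tag{14}$$

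*Proof of Theorem 4.* Since $K^*$ is Markov, $0\le h_\rho\le2$. Parts (a), (b) and (c) of Lemma 6 give

$$C\le(1-\rho)\big(1+\rho\min(3,\eta)\big)+2\rho,$$

which is (10). For constant sizes $h_\rho\equiv2$, and parts (b) and (d) give (11).

Finally, $(1-\rho)E[n_c]=\rho+\kappa\rho C$, and (10) implies

$$\rho C\le2-(1-\rho)^2(2+3\rho)<2.$$

By (11), constant sizes approach the value in (12) as $\rho\to1$. ∎

For exponential sizes, $F=F_e$ and $h_\rho\equiv1$, so (14) and (b) give $0\le C\le1$ and $C\to1$ as $\rho\to1$. This recovers (1) with weak inequalities, and shows that the supremum over loads is $1+\kappa$ in that case.

*Proof of Theorem 5.* Neither $K^*$ nor $h$ depends on $\lambda_c$. Since $K$ fixes $g(x)=x$, the measure $\omega(dy)=yF_e(dy)$ is invariant for $K^*$. So $K^*$ is a contraction of $L^2(\omega)$. The total mass of $\omega$ is $E[B^2]/(2E[B])$. The first and third properties give $\int h\,d\omega=E[B]$. As $h$ is bounded, $h\in L^2(\omega)$.

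By von Neumann's mean ergodic theorem, the Abel means $h_\rho$ converge in $L^2(\omega)$ to the orthogonal projection of $h$ onto the fixed space of $K^*$. Any fixed $f$ satisfies

$$\iint(f(x)-f(y))^2K^*(y,dx)\,\omega(dy)=2\|f\|^2-2\langle f,K^*f\rangle=0.$$

We have $k(x,y)>0$ whenever $0<y<x$ and $\bar F(x)>0$. So $f$ is almost everywhere constant. The projection of $h$ is therefore $2E[B]^2/E[B^2]$ if $\omega$ is finite, and $0$ otherwise.

The functions $h_\rho$ are uniformly bounded, and $F_e$ is a probability law equivalent to $\omega$. Hence the convergence also holds in $L^1(F_e)$. By (a) and (b), $d$ stays bounded and its $F_e$-integral tends to $1$. Now let $\rho\to1$ in (14). ∎

### B. Trading one server for a few jobs

Weighting the stationary law by $n_s$ amounts to adding one server. We show that the same effect is obtained by deleting a geometric number of jobs.

Make the following choices independently.

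- When a server leaves from a population of $k$ servers, *mark* the departure with probability $1/k$.
- When a job arrives and finds $k$ servers, declare it *extra* with probability $1/(k+1)$.

Marks occur at rate $\mu_s$ while $n_s\ge1$. Every departure that leaves no server is marked. A job loses its extra status at the next mark.

Let $G(t)$ and $Z(t)$ be the number and total size of the extra jobs since the latest mark, finished or not. Let $z^+(t)$ be the state that the queue would have if those jobs had been turned away. Thus $z^+$ is reset to $z$ at each mark. Write $n_c^+$ and $X^+$ for its queue length and workload.

By Lemma 1, remaining sizes in $z^+$ are no larger than in $z$. In particular $z$ is busy whenever $z^+$ is, and so

$$0\le X-X^+\le Z. \tag{15}$$

**Lemma 7 (Coupling).** *For every $f\ge0$,*

$$E[n_sf(z)]=\rho_sE[f(z^+)]. \tag{16}$$

*The number $G$ is geometric on $\{0,1,\dots\}$ with mean $\alpha$, and given $G$ the extra sizes are i.i.d. with law $F$. The number and sizes of the extra jobs are independent of $(n_s,z^+)$.*

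*Proof.* Condition on $n_s(0)=k$ and run time backward. The server chain is reversible. Until the first mark is met, its rates in state $j$ are

- $j\mu_s$ for a step down,
- $\lambda_sj/(j+1)$ for an unmarked step up,
- $\lambda_s/(j+1)$ for a marked step up.

We construct this process in another way. Take a copy $N'$ of the server chain started from $k+1$, and an independent exponential variable $H$ of rate $\lambda_s$. Split time between two clocks. While $N'=j+1$, the first clock runs at speed $j/(j+1)$ and drives $N'$. The second runs at speed $1/(j+1)$.

Put $n_s=N'-1$ until the second clock reaches $H$. This happens in finite time, since once $N'=1$ only the second clock runs. Place the mark there. From then on, put $n_s=N'$ and run the first clock at unit speed. The resulting process has the rates listed above.

Generate the extra jobs by a Poisson input of rate $\lambda_c$ on the second clock, up to $H$. Generate all other jobs by an independent Poisson input of rate $\lambda_c$ on the first clock. This gives the required arrival rates.

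Measured on the first clock, the capacity is always $N'$. Indeed, before the mark a capacity $j\ge1$ becomes $j/(j/(j+1))=j+1$. When $j=0$, the first clock stops and $z^+$ does not change.

So $z^+(0)$ is a function of $N'$ and the first input alone, and it has the law of $z$ given $n_s=k+1$. The number and sizes of the extra jobs depend only on $H$ and the second input. They have the stated law for every $k$, which proves the independence. Finally, $n_s$ is Poisson, so $(k+1)P(n_s=k+1)=\rho_sP(n_s=k)$. This gives (16). ∎

The event $G=0$ has probability $1/(1+\alpha)$, and on it $z=z^+$. Hence, for $f\ge0$,

$$E[n_sf(z^+)]\le(1+\alpha)E[n_sf(z)]. \tag{17}$$

Also, (2) and (16) give

$$\alpha E[d(B)]=E[n_c-n_c^+]. \tag{18}$$

We will use the Poisson identity $E[1/(n_s+1)]=(1-\pi_0)/\rho_s$, where $\pi_0=e^{-\rho_s}$.

### C. Proof of Lemma 6

Assume first that $B$ is bounded. Then $n_c$ has all moments, for the following reason. If the current busy period has age in $(m,m+1]$, the work arriving in $[-m-1,0]$ is at least the capacity delivered in $[-m,0]$. Cap the lifetimes at a level $b$ so large that the mean capacity still exceeds $\rho_c$, and count only the servers arriving in $[-m,-b]$. Both sides are then compound Poisson with bounded jumps. A Chernoff bound makes the probability exponentially small in $m$, which gives the claim.

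It follows from (2) and (3) that $T$ is finite on $I$ and that $\lambda_c\int\bar FT=E[X]<\infty$. It also follows that each stationary process below has integrable variation on $[0,1]$, so its mean rate of change is zero.

**1) Parts (a) and (b).** Let $g\ge0$ be bounded. If job $i$ has size $B_i$ and has received $a_i$, put

$$\Psi(z)=\sum_i\int_{a_i}^{B_i}g(y)\,dy,\qquad\gamma(z)=\frac1{n_c}\sum_ig(a_i),\qquad w=\lambda_c\int g\bar F,$$

with $\gamma(\emptyset)=0$. Service decreases $\Psi(z)$ at rate $n_s\gamma(z)$, so $E[n_s\gamma(z)]=w$.

The difference $\Delta=\Psi(z)-\Psi(z^+)$ jumps up at extra arrivals and is reset at marks. Its balance equation is

$$\mu_sE[\Delta;\,n_s\ge1]=w\,\frac{1-\pi_0}{\rho_s}+E[n_s\gamma(z^+)]-w.$$

When $n_s=0$, no service has been given since the latest mark. So Lemma 7 gives $E[\Delta;\,n_s=0]=\pi_0w/\lambda_s$. Since $\Psi(z)=\int g(y)q(y)\,dy$, equations (3) and (16) now yield

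$$\lambda_c\int g(y)\bar F(y)d(y)\,dy=\lambda_sE[\Delta]=w+\rho_s\big(E[n_s\gamma(z^+)]-w\big). \tag{19}$$

By (17), the right side is at most $(1+\rho_s\alpha)w=(1+\rho\eta)w$. As $g$ is arbitrary, (a) holds almost everywhere on $I$. By left-continuity it holds everywhere on $I$.

Next take $g\equiv1$. Then $w=\rho_c$ and $E[n_s;\,z=\emptyset]=\rho_s-\rho_c$. Equation (19) becomes

$$\int d(y)\,F_e(dy)=1-\frac1\rho\big(E[n_s;\,z^+=\emptyset]-E[n_s;\,z=\emptyset]\big).$$

The difference in parentheses is nonnegative by Lemma 1, and at most $\alpha(\rho_s-\rho_c)$ by (17). This proves (b).

**2) Part (d).** Let $Y$ be the service that the extra jobs have received. It is reset at marks, vanishes when $n_s=0$, and grows at rate at most $n_s\mathbf 1\{G\ge1\}$. By Lemma 7, $\mu_sE[Y]\le\rho_s\alpha$.

With constant sizes, at most $\mu_cY$ extra jobs have finished. Therefore

$$E[n_c-n_c^+]\ge E[G]-\mu_cE[Y]\ge\alpha(1-\eta),$$

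and (18) gives (d).

**3) Part (c).** A job in $z$ that is not extra is called *shared* if it is also present in $z^+$, and *late* otherwise. Let $S$ be the set of shared jobs and $L$ the number of late jobs. Since $n_c-n_c^+\le G+L$, it suffices by (18) to prove

$$E[L]\le3\rho\alpha. \tag{20}$$

A small amount of extra work can make many jobs late at once, so (15) alone does not bound $L$. We use a potential function.

Let $r_j$ be the remaining size of job $j$ in $z$. Put $\delta_j=r_j-r_j^+$ for $j\in S$, and $\delta_j=r_j$ for the other jobs of $z$. By (15), $\sum_j\delta_j\le Z$. Define

$$\Lambda=\sum_{i\text{ late}}\ \sum_{j\in z}\min(r_i,r_j)+\sum_{\{i,j\}\subset S}|\delta_i-\delta_j|.$$

This potential is reset to zero at marks, and it is zero while $n_s=0$. Otherwise it changes in three ways.

*Service.* The first sum has $Ln_c$ terms, each falling at rate $n_s/n_c$. All $\delta_j$ with $j\in S$ change at the same rate, so the second sum is constant. Thus $\Lambda$ falls at rate $n_sL$. A late or extra job leaving $z$ causes no jump.

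*A job arrival.* The first sum grows by at most $\sum_{i\text{ late}}\delta_i$. The second grows by at most $\sum_{j\in S}\delta_j$. The jump is at most $Z$.

*Completion of job $i$ in $z^+$.* Here $\delta_i=r_i$, and $i$ becomes late, or leaves both queues if $r_i=0$. Take $S$ just before the completion. The first sum grows by at most

$$|S|\delta_i+\sum_{j\notin S}\delta_j.$$

The second sum falls by

$$\sum_{j\in S}|\delta_i-\delta_j|\ge|S|\delta_i-\sum_{j\in S}\delta_j.$$

So the jump is again at most $Z$. Simultaneous completions are treated one at a time.

Now consider $\Lambda/n_s$, read as zero when $n_s=0$. Server arrivals can only decrease it. In a state $k\ge2$, server departures contribute the mean rate

$$(k-1)\mu_s\Big(\frac1{k-1}-\frac1k\Big)\Lambda-\mu_s\frac\Lambda k=0.$$

In state $1$ they contribute $-\mu_s\Lambda\le0$. The balance equation therefore gives

$$E[L]\le\lambda_cE\Big[\frac Z{n_s};\,n_s\ge1\Big]+E\sum_t\frac{Z(t-)}{n_s(t-)}, \tag{21}$$

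where the sum is over completions in $z^+$ during $(0,1]$.

Since $Z$ is independent of $n_s$, and $1/k\le2/(k+1)$ for $k\ge1$, the first term is at most $2\lambda_cE[Z]/\rho_s$.

For the second term, let $\gamma_\varepsilon(z)$ be the fraction of jobs with remaining size at most $\varepsilon$, with $\gamma_\varepsilon(\emptyset)=0$. Each job receives $\min(B,\varepsilon)$ units of service in that condition, so $E[n_s\gamma_\varepsilon(z)]\le\lambda_c\varepsilon$. By the independence in Lemma 7 and by (16),

$$E[Z\gamma_\varepsilon(z^+)]=E[Z]\,E[\gamma_\varepsilon(z^+)]\le\varepsilon\lambda_cE[Z]/\rho_s.$$

On each path and for small $\varepsilon$, the last $\varepsilon$ units of service of a job completing at time $t$ contribute exactly $\varepsilon Z(t-)/n_s(t-)$ to $\int_0^1Z(u)\gamma_\varepsilon(z^+(u))\,du$. By Fatou's lemma, the second term of (21) is at most $\lambda_cE[Z]/\rho_s$.

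As $E[Z]=\alpha/\mu_c$, the two terms sum to at most $3\rho\alpha$. This proves (20).

**4) Unbounded sizes.** Replace every size by its minimum with $M$, and let $M\to\infty$. The busy period containing the probe has finitely many jobs, so it is unchanged for large $M$. By Lemma 1 and monotone convergence, the truncated versions of $T$ and $V$ increase to $T$ and $V$. The parameters $\mu_c,\rho,\eta$ also converge.

In each truncated system, integrating (13) and using (b) gives

$$\int e\,dF_e\le\frac1{\lambda_s(1-\rho)}.$$

Fatou's lemma carries this bound to the limit. Since $T$ is nondecreasing and $\bar F>0$ everywhere, $T$ is finite everywhere. The truncated versions of $d$ then converge pointwise to $d$, which gives (a). They are uniformly bounded on their domains by (a), so (b) and (c) follow by dominated convergence. ∎

## VI. Numerical Results

Table II evaluates the proved bounds for $\rho_s=10$, the average number of servers used in [1]. No simulation is involved. Lower bounds are rounded down and upper bounds up.

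**Table II. Bounds on $E[n_c]$**

| $\kappa$ | $\rho$ | All sizes: at least | Exponential sizes: at most | Constant sizes: at least | All sizes: at most |
|---|---|---|---|---|---|
| 0.1 | 0.80 | 4 | 4.4 | 4.51 | 4.79 |
| 0.1 | 0.90 | 9 | 9.9 | 10.45 | 10.80 |
| 1 | 0.98 | 49 | 98 | 117.0 | 149.0 |
| 1 | 0.99 | 99 | 198 | 266.5 | 299.0 |

In every row, constant sizes violate the upper bound in (1). In the last row they exceed it by more than a third. The exponential model is therefore not a conservative guide for a P2P system that serves chunks of equal size under PS.

## VII. Conclusion

We asked whether the queue length bounds of the exponential P2P model are insensitive to the job size distribution under processor sharing.

For $M/G/(M/G)$ systems the lower bound is insensitive. It extends to all integer moments of the queue length and of the sojourn time at each job size.

For $M/G/(M/M)$ systems the upper bound is not. The best constant in a bound of the form $E[n_c]\le\text{const}/(1-\rho)$ is $1+2\mu_c/\mu_s$, and constant job sizes approach it.

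The worst churn coefficient is determined here only in the limits $\rho\to1$ and $\eta\to0$. We have not decided whether the last term of (10) can be dropped, which would give $C\le1+\rho$ for all parameters.
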